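\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}[1]{\big[\!\big[\,#1\,\big]\!\big]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\maximize}{maximize}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
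\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Certified Partial Inference in Structured Prediction\\ without Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of most binary labels on an $n$-node graph from edge
observations flipped with probability $p$. We show that a semidefinite program
that may abstain on nodes has a unique rank-one solution, with a
Karush--Kuhn--Tucker (KKT) certificate, even when a constant fraction of the
labels cannot be recovered. It suffices that the minimum degree be at least
$C/(1-2p)^2$, and that its square and every cut between large sets be at least
$C\log n/(1-2p)^2$. No spectral gap, Cheeger constant or regularity is assumed.
One majority vote then attains the optimal error exponent at every node, in
polynomial time. Neither requirement can be lowered in general by more than a
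constant factor. On some graphs that meet both, the usual semidefinite
relaxation has an optimal solution uncorrelated with the truth.
\end{abstract}

\section{Introduction}

Many tasks in vision, language and network analysis ask for a large number of
labels that interact along the edges of a graph $\Gcal=(\Vcal,\Ecal)$.
\emph{Structured prediction} chooses these labels jointly, by solving
\[
\maximize_{y}\quad \sum_{i\in\Vcal}c_i(y_i)+\sum_{\{i,j\}\in\Ecal}c_{ij}(y_i,y_j)
\]
for given unary and pairwise scores. In the model of \citet{globerson}, the
scores are noisy observations of a hidden labeling $y^*\in\{\pm1\}^n$. The
question is which graphs let an efficient algorithm recover most of $y^*$.

Efficient algorithms are known for special geometries. These include grids and
related planar graphs \citep{globerson,grids}, rings and lines \citep{locality},
and graphs with good tree decompositions and informative node observations
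\citep{foster}. On general graphs, guarantees from the edge observations rely on
expansion. This holds for exact inference by semidefinite programming (SDP)
\citep{abbs,bello}, and for partial inference by spectral methods
\citep{bcsv,zheng}. Statistically, expansion is not needed. \citet{csg} showed
that exact recovery by maximum likelihood is governed by the minimum cut, and
they left a general theory of partial recovery open.

\citet{ke} proposed to obtain partial inference on arbitrary graphs by
verifying the KKT conditions of the SDP at a rank-one matrix other than the
ground truth.\footnote{We do not use their rate. For $k<n$ it gives the same
lower bound to each of $\binom nk$ disjoint events, so it cannot hold where that
bound tends to one.} In this paper we carry out their proposal for a modified
program, and we show that the original program does not suffice. The result
matters in two ways.
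\begin{itemize}
\item For optimization, it brings the primal--dual witness method to constant
signal-to-noise ratio. Existing partial recovery bounds for the SDP compare
objective values and do not identify the optimizer \citep{gv,fei}. As
\citet{fei} point out, one does not know which matrix to certify. Certificates
away from the truth are known for phase synchronization on the complete graph,
at noise levels where every node is estimated well \citep{bbs,zhong}. Our
certificate survives a constant fraction of wrong labels.

\item For inference, it replaces expansion by a condition on cuts. With
$\theta=1-2p$, the general sufficient condition for exact recovery is that
\emph{every} cut have order $\theta^{-2}\log n$ edges \citep{csg}. We ask this
only of cuts between large sets, and of the square of the minimum degree. The
spectral gap may be polynomially small. The optimal error exponent, obtained by
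\citet{fei} on complete and Erd\H{o}s--R\'enyi graphs, then holds at every node
of every such graph.
\end{itemize}

\textbf{Summary of our contribution.} Theorem~\ref{thm:main} gives the rank-one
certificate. Theorem~\ref{thm:second} gives the optimal exponent and the
probability of recovering $k$ labels. Theorem~\ref{thm:chain} shows that the
logarithm is necessary and that the usual SDP can fail. The main difficulty is
that the witness depends on all of the noise, while the certificate has many
eigenvalues near zero. We resolve it by a decoupling argument that loses no
logarithmic factor.

\section{Preliminaries}

This section fixes the model, the algorithm and the notation. The letters $C,c$
denote positive absolute constants whose values may change.

\subsection{Generative Model}

Let $\Gcal$ be a connected simple graph on $n$ nodes, with degrees $\Delta_i$
and minimum degree $\Delta$. Fix $y^*\in\{\pm1\}^n$ and $p,q\in(0,\frac12)$. On
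each edge we observe $A_{ij}=z_{ij}y_i^*y_j^*$, and $A$ is zero elsewhere. At
each node we observe $w_i=z_iy^*_i$. The signs $z_{ij}$ and $z_i$ are
independent, and equal $-1$ with probability $p$ and $q$ respectively. We write
\[
\theta=1-2p,\qquad I=-\tfrac12\log(1-\theta^2),\qquad
\beta=\tfrac12\log\tfrac{1-p}{p}.
\]

\subsection{Two-stage Partial Inference Algorithm}

The relaxation used by \citet{bello} and \citet{ke} is
\begin{equation}\label{eq:usual}
\maximize_Y\ \langle A,Y\rangle\qquad\text{subject to}\quad
Y\succeq0,\quad\diag(Y)=\one .
\end{equation}
Our program uses edge weights $\omega_{ij}>0$ chosen without looking at the
observations. Let $d_i=\sum_j\omega_{ij}$ and $D=\Diag(d)$. On each edge draw an
independent standard normal $\nu_{ij}$ and set
$\tilde A_{ij}=\omega_{ij}(A_{ij}+\sqrt2\,\nu_{ij})$. Off the edges $\tilde A$
is zero. The first stage solves
\begin{equation}\label{eq:primal}
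\maximize_Y\ \big\langle \tilde A-\tfrac\theta2D,\;Y\big\rangle
\qquad\text{subject to}\quad Y\succeq0,\quad\diag(Y)\le\one .
\end{equation}
Thus a node with weak evidence may abstain, by taking $Y_{ii}<1$.

If the solution is $mm^\top$, the second stage chooses the sign of $m$ so that
$w^\top m\ge0$. It then votes with the original observations, and outputs
\begin{equation}\label{eq:vote}
\hat y_i=\operatorname{sign}\big((Am)_i\big).
\end{equation}

\subsection{Problem of Certified Partial Inference}

\begin{problem}
On which graphs, and at which noise levels, does \eqref{eq:primal} have a
rank-one solution that agrees with $y^*$ on most nodes? How many labels does
\eqref{eq:vote} recover?
\end{problem}

\subsection{Useful Definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Id$ for the
identity. Products of vectors are entrywise, and $\clip$ projects each entry
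onto $[-1,1]$. The sum $\sum_{(i,j)}$ runs over \emph{ordered} pairs of adjacent
nodes. The set of edges leaving $U\subset\Vcal$ is $\partial U$.

\begin{definition}[Cohesive Graph]
$\Gcal$ is \emph{$\kappa$-cohesive} if $\kappa\le\Delta^2$, and
$|\partial U|\ge\kappa$ whenever $\Delta/2\le|U|\le n/2$.
\end{definition}

Let $P_{ij}=\omega_{ij}/d_i$. We use the inner product
$\langle f,h\rangle_d=\sum_id_if_ih_i$ with its norm $\|\cdot\|_d$, and also
\[
\|f\|_\Delta^2=\sum_i\Delta_if_i^2,\qquad |f|_i^2=\sum_jP_{ij}f_j^2 .
\]
The symbols $\|\cdot\|_d$ and $\|\cdot\|_\Delta$ also denote the induced
operator norms. The matrix $P$ is self-adjoint for
$\langle\cdot,\cdot\rangle_d$. Let $\varphi_a$ be orthonormal eigenvectors, with
eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n$.

The \emph{leverage} of an edge is its weight times its effective resistance:
\[
\ell_{ij}=\omega_{ij}\sum_{a\ge2}\frac{(\varphi_a(i)-\varphi_a(j))^2}{1-\mu_a}.
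\]
Since $\frac1{1-\mu}=1+\mu+\frac{\mu^2}{1-\mu}$ and
$\sum_a\mu_a^t\varphi_a(i)\varphi_a(j)=(P^t)_{ij}/d_j$, we have
\begin{equation}\label{eq:excess}
\varrho_{ij}:=\ell_{ij}-P_{ij}-P_{ji}+2P_{ij}P_{ji}
=\omega_{ij}\sum_{a\ge2}\frac{\mu_a^2}{1-\mu_a}(\varphi_a(i)-\varphi_a(j))^2\ge0 .
\end{equation}
Up to the factor $\omega_{ij}$, this is the amplified commute distance of
\citet{luxburg}.

\begin{definition}[Balanced Weights]
For $\kappa\le\Delta^2$, the weights are \emph{$\kappa$-balanced} if
$P_{ij}\le24/\Delta_i$ and $\varrho_{ij}\le24^3/\kappa$ for all adjacent $i,j$.
\end{definition}

\section{Technical Lemmas}

We need one lemma about graphs and one about Gaussian vectors. Proofs and
references are in the appendix.

\begin{lemma}[Balancing]\label{lem:weights}
If $\Gcal$ is $\kappa$-cohesive and $\kappa\ge384^2$, then $\kappa$-balanced
weights exist. They can be computed from $\Gcal$ and $\kappa$ in polynomial
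time.
\end{lemma}

For a random matrix or scalar $Z$, put $\mom{Z}=(\E\|Z\|^r)^{1/r}$ with
$r=\log n$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob{\|Z\|>e^{20}\mom{Z}}\le n^{-20}.
\end{equation}

\begin{lemma}[Gaussian Inequalities]\label{lem:gauss}
Let $n\ge8$, and let all matrices have at most $n$ rows and columns. Let $x,x'$
be independent standard Gaussian vectors. For a locally Lipschitz function $F$
of $x$ whose derivatives grow polynomially, put
$\dot F=\sum_ex'_e\,\partial_eF(x)$.
\begin{enumerate}
\item[(a)] $\mom{F-\E F}\le\frac\pi2\mom{\dot F}$.
\item[(b)] If $G,G'$ are centered Gaussian matrices with
$\Cov G\preceq\Cov G'$, then $\mom{G}\le\mom{G'}$.
\item[(c)] For symmetric $H_e$,
$\mom{\sum_ex_eH_e}\le C\sqrt{\log n}\,\|\sum_eH_e^2\|^{1/2}$.
\item[(d)] If $G$ has independent $N(0,b_{ij}^2)$ entries, and every row and
column of $b$ has norm at most $\sigma$, then
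$\mom{G}\le C(\sigma+\sqrt{\log n}\,\max|b_{ij}|)$.
\item[(e)] For independent centered Gaussian matrices $G_k$,
\[
\mom{\textstyle\sum_kG_kG_k^\top}\le
C\big\|\textstyle\sum_k\E G_kG_k^\top\big\|+C\log n\,\max_k\E\|G_k\|_F^2 .
\]
\item[(f)] For scalar $F$, $\operatorname{Var}F\le\E\|\nabla F\|^2$. If
$T:\R\to\R$ is $L$-Lipschitz, then $|\Cov(T(x_e),F)|\le L\,\E|\partial_eF|$. If
$F$ is $L$-Lipschitz, then $\Prob{F\ge\E F+t}\le e^{-t^2/2L^2}$ for $t>0$.
\end{enumerate}
\end{lemma}

\section{Partial Recovery through Semidefinite Programming}

We first certify the solution of \eqref{eq:primal}, which uses only the edge
observations. We then analyze the choice of sign and the vote.

\subsection{First Stage: Certifying the Label Structure}

The dual of \eqref{eq:primal} minimizes $\tr(V)$ over diagonal $V\succeq0$ with
$V+\frac\theta2D-\tilde A\succeq0$. The KKT conditions are:
\begin{itemize}
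\item Stationarity: $B=V+\frac\theta2D-\tilde A$.
\item Primal feasibility: $Y\succeq0$ and $\diag(Y)\le\one$.
\item Dual feasibility: $B\succeq0$, and $V\succeq0$ is diagonal.
\item Complementary slackness: $\langle B,Y\rangle=0$ and
$\langle V,\Id-Y\rangle=0$.
\end{itemize}

\begin{lemma}[Sufficient KKT Conditions]\label{lem:kkt}
Let $M=D^{-1}\tilde A/\theta$. Suppose $m=\clip(2Mm)$, and $|(Mm)_i|>\frac12$
for some $i$. Put $\Lambda_i=\max\{\frac12,|(Mm)_i|\}$ and
$K=\Diag(\Lambda)-M$. If $\langle y,Ky\rangle_d>0$ for every $y\notin\R m$, then
$mm^\top$ is the unique solution of \eqref{eq:primal}.
\end{lemma}

\begin{proof}
The equation for $m$ gives $\Lambda_im_i=(Mm)_i$, so $Km=0$. Set
$V_{ii}=\theta d_i(\Lambda_i-\frac12)\ge0$. Then $B=\theta DK$ is positive
semidefinite with kernel $\R m$, and $m_i^2=1$ wherever $V_{ii}>0$. Every
feasible $Y$ has objective $\langle V,Y\rangle-\langle B,Y\rangle\le\tr(V)$, and
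$mm^\top$ attains this value. Equality forces $\langle B,Y\rangle=0$, so
$Y=t\,mm^\top$. Since $\tr(V)>0$, it also forces $t=1$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ with the following property. Suppose
\begin{equation}\label{eq:cond}
\theta^2\Delta\ge C_0\qquad\text{and}\qquad\theta^2\kappa\ge C_0\log n .
\end{equation}
Let the weights be $\kappa$-balanced, as Lemma~\ref{lem:weights} provides on
every $\kappa$-cohesive graph. Then, on an event $\Omega$ of probability at
least $1-n^{-10}$, program \eqref{eq:primal} has a unique solution $mm^\top$,
certified by Lemma~\ref{lem:kkt}. Choose the sign so that $m^\top y^*\ge0$, and
let $S=\{i:m_i=y_i^*\}$. Then $|S|\ge0.9n$ on $\Omega$, and for every node $i$,
\[
\Prob{\Omega\text{ holds and }i\notin S}\le\exp(-c_0\theta^2\Delta_i).
\]
\end{theorem}

\begin{proof}
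Steps 1--3 construct a witness $m$ that is a Lipschitz function of the noise and
is close to $y^*$. Step 4 decouples $m$ from the noise. Step 5 checks dual
feasibility. Letters (a)--(f) refer to Lemma~\ref{lem:gauss}.

Put $\eta=1/100$ and $\eps=C_0^{-1/2}$, so that
\[
\frac1n\le\frac1{\theta^2\Delta}\le\eps^2,\qquad
\frac{\log n}{\theta^2\Delta^2}\le\frac{\log n}{\theta^2\kappa}\le\eps^2 .
\]
The constants $C,c$ do not depend on $\eps$, which we take small. Conjugating by
$\Diag(y^*)$, we may assume $y^*=\one$.

\medskip\noindent\textbf{Step 1: the noise.}
Let $\xi_e=z_e+\sqrt2\nu_e-\theta$. Then $M=P+W$, where $W=W(\xi)$ has entries
$P_{ij}\xi_{ij}/\theta$. The density $\rho$ of $z_e+\sqrt2\nu_e$ is proportional
to $e^{-t^2/4}((1-p)e^{t/2}+pe^{-t/2})$, so $-(\log\rho)''\ge\frac14$. By the
contraction theorem of \citet{caffarelli}, such a law is the image of $N(0,1)$
under an increasing $2$-Lipschitz map. Hence $\xi_e=T(x_e)$, where
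$x\in\R^{\Ecal}$ is standard Gaussian, $T$ is $2$-Lipschitz, and $\E\xi_e=0$.

Let $g_{ij}$ be new independent standard normals, one for each ordered adjacent
pair. Given $x$, and for any $|a_{ij}|\le1$ depending on $x$, the array
$(\dot\xi_{ij}a_{ij})$ is Gaussian with covariance at most $8\Id$. So (b) and
(a) give, for fixed matrices $Z_{ij}$,
\begin{equation}\label{eq:linear}
\mom{\textstyle\sum_{(i,j)}\dot\xi_{ij}a_{ij}Z_{ij}}
+\mom{\sum_{(i,j)}\xi_{ij}Z_{ij}}
\le C\mom{\sum_{(i,j)}g_{ij}Z_{ij}} .
\end{equation}
Each of $\|W\|_\Delta$ and $\|W\|_d$ is the spectral norm of a matrix with
entries $b_{ij}\xi_{ij}$ on the edges, where
$|b_{ij}|\le24/(\theta\sqrt{\Delta_i\Delta_j})$. By \eqref{eq:linear} and (d),
both matrices have $\mom{\cdot}\le C\eps$. By \eqref{eq:markov},
\begin{equation}\label{eq:W}
\Prob{\max(\|W\|_\Delta,\|W\|_d)\ge\eta}\le2n^{-20}.
\end{equation}

\medskip\noindent\textbf{Step 2: a Lipschitz witness.}
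Let $\psi(t)=\min\{2,\max\{0,2t-1\}\}$, so that $\clip(2(1-t))=1-\psi(t)$. The
function $\psi$ is $2$-Lipschitz and vanishes for $t\le\frac12$. Therefore
\[
0\le\psi(t)\le\min\{t^2,2|t|\},\qquad
|\psi(t)-\psi(t')|\le4(|t|+|t'|)\,|t-t'| .
\]
For $s\in\R^n$ define
\[
N_i(s)=\sum_jP_{ij}\,\psi\big(s_j\min\{1,\eta/|s|_i\}\big).
\]
The inner map is the projection onto the ball $\{|s|_i\le\eta\}$, which is
$1$-Lipschitz for $|\cdot|_i$. Cauchy--Schwarz then gives
$|N_i(s)-N_i(s')|\le8\eta|s-s'|_i$. Also
$\sum_i\Delta_i|s|_i^2\le24\|s\|_\Delta^2$. Hence $N$ is $0.4$-Lipschitz for
$\|\cdot\|_\Delta$.

For any $\xi\in\R^\Ecal$, let $\bar\xi$ be its Euclidean projection onto the
convex set $\{\xi:\|W(\xi)\|_\Delta\le\eta\}$. The right side of
\begin{equation}\label{eq:fixed}
s=N(s)-W(\bar\xi)\big(\one-\psi(s)\big)
\end{equation}
is a $\frac12$-contraction in $s$. Let $s$ be its unique fixed point, and put
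$u=\psi(s)$ and $m=\one-u\in[-1,1]^n$. If $\bar\xi=\xi$ and
$\max_i|s|_i\le\eta$, then $s=Pu-Wm=\one-Mm$, and so
\begin{equation}\label{eq:true}
m=\clip(2Mm).
\end{equation}

For two inputs $\xi$ and $\xi'$, the contraction property gives
\begin{equation}\label{eq:stab}
\|s-s'\|_\Delta\le2\,\|W(\bar\xi-\bar\xi')\,m'\|_\Delta .
\end{equation}
By Jensen's inequality, $\|W(\delta)m'\|_\Delta^2\le48\|\delta\|^2/\theta^2$ for
every $\delta\in\R^\Ecal$. Thus
\begin{equation}\label{eq:lip}
s,u,m\text{ are $(C/\theta)$-Lipschitz functions of $x$, with values measured in }
\|\cdot\|_\Delta .
\end{equation}
If $\delta$ is supported on one edge, then
$\|W(\delta)m'\|_\Delta\le C\|\delta\|/(\theta\sqrt\Delta)$. So
$|\partial_em_j|\le C/(\theta\Delta)$ almost everywhere on
$\{\|W\|_\Delta<\eta\}$. Using \eqref{eq:lip} and \eqref{eq:W} on the
complement, $\E|\partial_em_j|\le C/(\theta\Delta)$. By (f),
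\begin{equation}\label{eq:mean}
|\E\,\xi_{ij}m_j|+|\E\,\xi_{ij}m_im_j|\le\frac{C}{\theta\Delta}\le C\eps^2\theta .
\end{equation}

\medskip\noindent\textbf{Step 3: the witness is close to the truth.}
By \eqref{eq:mean}, $|\E(Wm)_i|\le C\eps^2$. By (f) and \eqref{eq:lip},
\[
\operatorname{Var}(Wm)_i\le\frac C{\theta^2}\sum_jP_{ij}^2
+\frac C{\theta^2}\sum_j\frac{\E W_{ij}^2}{\Delta_j}\le C\eps^2 .
\]
We always have $|(W(\bar\xi)m)_i|\le\eta\|m\|_\Delta\le n$. With \eqref{eq:W},
this gives $\E(W(\bar\xi)m)_i^2\le C\eps^2$. Equation \eqref{eq:fixed} gives
$|s_i|\le8\eta|s|_i+|(W(\bar\xi)m)_i|$. Taking $L^2$ norms and maximizing over
$i$, we obtain
\begin{equation}\label{eq:second}
\E u_i\le\E s_i^2\le C\eps^2\qquad\text{for all }i .
\end{equation}

The functions $|s|_i$ and $\|s\|/\sqrt n$ have mean at most $C\eps$. By
\eqref{eq:lip} they are $C/(\theta\Delta)$-Lipschitz. So (f) gives
\begin{equation}\label{eq:local}
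\Prob{\max_i|s|_i>\eta\ \text{ or }\ \|s\|^2>n/40}
\le(n+1)e^{-c\theta^2\Delta^2}\le n^{-20}.
\end{equation}
Likewise $s_i$ is $C/(\theta\sqrt{\Delta_i})$-Lipschitz, so
\begin{equation}\label{eq:node}
\Prob{m_i\ne1}=\Prob{s_i>\tfrac12}\le e^{-c\theta^2\Delta_i}.
\end{equation}

\medskip\noindent\textbf{Step 4: decoupling.}
For adjacent $i,j$ define
\[
v_{ij}=\sqrt{\omega_{ij}}\left(\frac{\varphi_a(i)-\varphi_a(j)}{\sqrt{1-\mu_a}}
\right)_{a:\ 1/4\le\mu_a<1},\qquad H_{ij}=v_{ij}v_{ij}^\top .
\]
Then $\sum_{(i,j)}H_{ij}=2\Id$. By \eqref{eq:excess},
$\|v_{ij}\|^2\le16\varrho_{ij}\le C/\kappa$. Let
$J_{ij}=\sqrt{P_{ij}}\,e_iv_{ij}^\top$, where $e_i$ is a coordinate vector of
$\R^n$. Set
\[
X_1=\sum_{(i,j)}u_iH_{ij},\qquad
X_2=\frac1{2\theta}\sum_{(i,j)}\xi_{ij}m_im_jH_{ij},\qquad
X_3=\frac1\theta\sum_{(i,j)}\xi_{ij}m_jJ_{ij}.
\]
We claim that
\begin{equation}\label{eq:X}
\mom{X_1}+\mom{X_2}+\mom{X_3}\le C\eps .
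\end{equation}
By \eqref{eq:second} and \eqref{eq:mean}, all three means have norm at most
$C\eps^2$. For $X_3$, this uses Cauchy--Schwarz in each row. It remains to bound
the fluctuations.

Let $\zeta$ and $\zeta'$ be new independent vectors with independent entries of
law $N(0,1/(\theta^2\Delta_i))$. Given $x$, the vector $\dot m$ is Gaussian, and
\eqref{eq:lip} says that $\Cov\dot m\preceq C\Cov\zeta$. By (b), we may
therefore replace $\dot m$ by $C\zeta$, which is \emph{independent of $x$}. Now
apply (a) to $F=\sum_{(i,j)}\xi_{ij}m_jZ_{ij}$, for fixed $Z_{ij}$. We have
$\dot F=\sum\dot\xi_{ij}m_jZ_{ij}+\sum\xi_{ij}\dot m_jZ_{ij}$. Make the
replacement in the second sum, and use \eqref{eq:linear} given $\zeta$. This
yields
\begin{equation}\label{eq:decouple}
\mom{F-\E F}\le C\mom{\textstyle\sum_{(i,j)}g_{ij}Z_{ij}}
+C\mom{\sum_{(i,j)}g_{ij}\zeta_jZ_{ij}} .
\end{equation}

Next we bound the Gaussian sums that arise. For an array $a=(a_{ij})$, put
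\[
\Sigma(a)=\Big\|\sum_{(i,j)}a_{ij}^2H_{ij}\Big\|,\qquad
\Sigma'(a)=\max_i\frac1{\Delta_i}\sum_{j\sim i}a_{ij}^2 .
\]
If $a$ is independent of $g$ in the first two lines below, and of $\zeta'$ in
the third, then
\begin{align}
\mom{\theta^{-1}\textstyle\sum_{(i,j)}g_{ij}a_{ij}H_{ij}}
&\le C\eps\,\mom{\Sigma(a)}^{1/2},\label{eq:B1}\\
\mom{\theta^{-1}\textstyle\sum_{(i,j)}g_{ij}a_{ij}J_{ij}}
&\le C\eps\,\mom{\Sigma(a)+\Sigma'(a)}^{1/2},\label{eq:B2}\\
\mom{\Sigma\big((\zeta_i'a_{ij})\big)}
&\le C\eps^2\,\mom{\Sigma(a)+\Sigma'(a)}.\label{eq:B3}
\end{align}
To see this, condition on $a$. Bound \eqref{eq:B1} is (c), because
$H_{ij}^2\preceq(C/\kappa)H_{ij}$. The other two are (e), applied to
$G_i=\theta^{-1}\sum_j\sqrt{P_{ij}}\,g_{ij}a_{ij}v_{ij}$ and to
$G_i=\zeta_i'(\sum_ja_{ij}^2H_{ij})^{1/2}$. In both cases
\[
\Big\|\sum_i\E G_iG_i^\top\Big\|\le C\eps^2\Sigma(a),\qquad
\E\|G_i\|_F^2\le\frac{C\,\Sigma'(a)}{\theta^2\kappa}.
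\]

We need four arrays. For $a_{ij}=1$ we have $\Sigma\le2$ and $\Sigma'=1$. For
$a_{ij}=\zeta_i'$, \eqref{eq:B3} gives $\mom{\Sigma}\le C\eps^2$. The same holds
for $a_{ij}=\zeta_j$, since $H_{ij}=H_{ji}$. For this array, chi-square moments
also give
\[
\mom{\Sigma'}\le\frac{C}{\theta^2\Delta}\Big(1+\frac{\log n}\Delta\Big)\le C\eps^2 ;
\]
here the maximum over $n$ nodes costs a factor $n^{1/r}=e$. Finally
\eqref{eq:B3} gives $\mom{\Sigma}\le C\eps^4$ for $a_{ij}=\zeta'_i\zeta_j$.

We can now treat the three matrices.
\begin{itemize}
\item Let $\Gamma_i=\sum_{j\sim i}H_{ij}$, so that
$\Gamma_i^2\preceq C(\Delta_i/\kappa)\Gamma_i$. By (a), (b) and (c),
\[
\mom{X_1-\E X_1}\le C\mom{\textstyle\sum_i\zeta_i\Gamma_i}
\le C\sqrt{\log n/(\theta^2\kappa)}\le C\eps .
\]
\item For $X_3$, use \eqref{eq:decouple}, and then \eqref{eq:B2} with the arrays
$1$ and $\zeta_j$.
\item For $X_2$, we have
\[
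\dot X_2=\frac1{2\theta}\sum_{(i,j)}\dot\xi_{ij}m_im_jH_{ij}
+\frac1\theta\sum_{(i,j)}\xi_{ij}\dot m_im_jH_{ij}.
\]
The first sum has $\mom{\cdot}\le C\eps$, by \eqref{eq:linear} and
\eqref{eq:B1}. In the second sum, replace $\dot m$ by $C\zeta'$ and condition on
$\zeta'$. By \eqref{eq:mean} and $|\zeta_i'|\le1+\zeta_i'^2$, the conditional
mean has norm at most $C\eps^2(2+\Sigma((\zeta_i')))$. For the fluctuation,
apply \eqref{eq:decouple} with $Z_{ij}=\zeta_i'H_{ij}/\theta$, and then
\eqref{eq:B1} with the arrays $\zeta_i'$ and $\zeta_i'\zeta_j$.
\end{itemize}
This proves \eqref{eq:X}.

\medskip\noindent\textbf{Step 5: dual feasibility.}
Let $\Omega$ be the event that
\[
\|W\|_\Delta<\eta,\quad\|W\|_d<\eta,\quad\max_i|s|_i\le\eta,\quad
\|s\|^2\le n/40,\quad\max_k\|X_k\|\le\eta .
\]
By \eqref{eq:W}, \eqref{eq:local}, \eqref{eq:X} and \eqref{eq:markov}, it has
probability at least $1-n^{-10}$. On $\Omega$, equation \eqref{eq:true} holds
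and $|u|_i\le2\eta$ for all $i$. At least $0.9n$ nodes have $s_i<\frac12$, and
at these nodes $m_i=1$ and $(Mm)_i>\frac12$. In view of \eqref{eq:node}, only
the positivity condition of Lemma~\ref{lem:kkt} remains.

Let $\Lcal$ be the span of the $\varphi_a$ with $\mu_a\ge\frac14$, and let
$\Lcal^\perp$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_d$.
Each $f\in\Lcal$ equals $Pf'$ with $\|f'\|_d\le4\|f\|_d$. By Jensen's inequality
and $d_iP_{ij}=d_jP_{ji}$,
\[
\|uf\|_d^2\le\sum_jd_jf_j'^2\,|u|_j^2\le(8\eta)^2\|f\|_d^2 .
\]
So the map sending $f\in\Lcal$ to the projection of $mf=f-uf$ onto $\Lcal$ is
invertible. Every $y\in\R^n$ can therefore be written as
\[
y=mf+h,\qquad f\in\Lcal,\quad h\in\Lcal^\perp .
\]
Put $\Dcal=\langle f,(\Id-P)f\rangle_d$ and
$\hat f_a=\sqrt{1-\mu_a}\,\langle f,\varphi_a\rangle_d$. Then
$\|\hat f\|^2=\Dcal$ and $v_{ij}^\top\hat f=\sqrt{\omega_{ij}}(f_i-f_j)$.

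Because $Km=0$, we have $(K(mf))_i=\sum_jM_{ij}m_j(f_i-f_j)$. Using
$m_im_j\ge1-u_i-u_j$,
\[
\langle mf,K(mf)\rangle_d
=\frac12\sum_{(i,j)}\Big(1+\frac{\xi_{ij}}\theta\Big)m_im_j(v_{ij}^\top\hat f)^2
\ge\hat f^\top(\Id-X_1+X_2)\hat f\ge(1-2\eta)\Dcal .
\]
For the cross term, expand the same identity as
\[
(K(mf))_i=((\Id-P)f)_i-\sum_jP_{ij}u_j(f_i-f_j)+d_i^{-1/2}(X_3\hat f)_i .
\]
The first vector lies in $\Lcal$, so it is orthogonal to $h$. By
Cauchy--Schwarz, the second has $\|\cdot\|_d$ norm at most $2\eta\sqrt{2\Dcal}$.
The third has norm at most $\eta\sqrt\Dcal$. Hence
$|\langle h,K(mf)\rangle_d|\le4\eta\sqrt\Dcal\,\|h\|_d$. Finally,
$\Lambda_i\ge\frac12$ gives
$\langle h,Kh\rangle_d\ge(\frac12-\frac14-\eta)\|h\|_d^2$. Adding these bounds,
\begin{equation}\label{eq:gap}
\langle y,Ky\rangle_d\ge\tfrac12\Dcal+\tfrac15\|h\|_d^2 .
\end{equation}
The right side vanishes only if $h=0$ and $f$ is constant, that is, only if
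$y\in\R m$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:gap} bounds the certificate below by the Dirichlet form of
the graph, however small the gap of that form is. This is why expansion plays no
role. The weights of Lemma~\ref{lem:weights} are at least
$2^{-\mathrm{poly}(n)}$, and by Step 5 so are $\lambda_2(B)$ and $\tr(V)$. Hence
solving \eqref{eq:primal} to polynomially many bits determines $\pm m$ to
exponential accuracy.
\end{remark}

\subsection{Second Stage: The Sign and the Optimal Error Exponent}

The weights and the added noise cost a constant factor in the exponent of
Theorem~\ref{thm:main}. The vote \eqref{eq:vote} removes this loss.

\begin{theorem}\label{thm:second}
For each $\alpha\in(0,\frac12)$ there is a constant $C_\alpha$ with the
following property. Let $p\ge\alpha$, and assume the hypotheses of
Theorem~\ref{thm:main} with $C_\alpha$ in place of $C_0$. There is an event
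$\Omega'$ of probability at least $1-n^{-10}-e^{-(1-2q)^2n/4}$ such that, for
every $i$,
\[
\Prob{\Omega'\text{ holds and }\hat y_i\ne y_i^*}\le e^{-(1-\alpha)I\Delta_i}.
\]
Consequently, for every $k\le n$, at least $k$ labels are recovered with
probability at least
\[
1-\frac1{n-k+1}\sum_{i=1}^ne^{-(1-\alpha)I\Delta_i}-n^{-10}-e^{-(1-2q)^2n/4}.
\]
Conversely, if $y^*$ is uniformly random, every estimator based on $(A,w)$
mislabels node $i$ with probability at least $q\,e^{-(1+\alpha)I\Delta_i}$.
\end{theorem}

For fixed $q$, the case $k=n$ gives exact inference on these graphs once
$(1-\alpha)I\Delta-\log n\to\infty$.

\section{Example Graphs for Partial Inference}

We give three families. On the first, no reweighting is needed.

\begin{corollary}[Complete Graphs and Hypercubes]\label{cor:transitive}
On a connected regular edge-transitive graph, unit weights are
$\Delta^2$-balanced. In particular, on complete graphs and hypercubes
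Theorem~\ref{thm:main} holds whenever $\theta^2\Delta\ge C_0$.
\end{corollary}

The hypercube has Cheeger constant $1$ and adjacency gap $2$. The bounds of
\citet{bello} and \citet{zheng} give nothing on it for any fixed $p>0$, whereas
Corollary~\ref{cor:transitive} allows $p\to\frac12$.

\begin{corollary}[Expander Graphs]\label{cor:cheeger}
Let $\phi_\Gcal=\min_{0<|U|\le n/2}|\partial U|/|U|$. Theorem~\ref{thm:main}
applies if $\theta^2\Delta\ge C_0$ and
$\theta^2\phi_\Gcal\Delta\ge2C_0\log n$.
\end{corollary}

\begin{definition}[Chain]
The chain $\Gcal_{L,b}$ has blocks $\Vcal_1,\dots,\Vcal_L$ of $b$ nodes each,
with $L\ge2$. Two nodes are adjacent when they lie in consecutive blocks.
\end{definition}

The normalized spectral gap of a chain is $O(L^{-2})$.

\begin{theorem}[Chains]\label{thm:chain}
$\Gcal_{L,b}$ is $(b^2/4)$-cohesive. Moreover, the following hold as
$L\to\infty$.
\begin{enumerate}
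\item[(i)] Let $p$ be bounded away from $0$, let $Ib^2\le\frac12\log L$, and let
$y^*$ be uniform. Then every estimator $\hat y\in\{\pm1\}^n$ based on $A$ has
$\E|\hat y^\top y^*|=o(n)$.
\item[(ii)] There are constants $p,C_1>0$ such that, for
$b=\lceil\sqrt{C_1\log L}\,\rceil$, Theorem~\ref{thm:main} applies and gives
$|S|=n-o(n)$ with high probability. Yet, with high probability, the usual program
\eqref{eq:usual} has no rank-one optimal solution, and it has an optimal
solution with $\|Y\|_F=o(n)$. For this solution,
$\langle Y,y^*y^{*\top}\rangle=o(n^2)$.
\end{enumerate}
\end{theorem}

\section{Limitations}

The converse in Theorem~\ref{thm:second} shows that the degrees determine the
error exponent, and \eqref{eq:overlap} below shows that $\theta^2\Delta_i$ must
be large for the edges to identify node $i$ reliably. Theorem~\ref{thm:chain}(i)
shows that the second condition in \eqref{eq:cond} has the right order on
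chains. We do not claim that it is necessary on each individual graph.

The constant $C_0$ is large, so we do not locate the weak recovery threshold.
Condition \eqref{eq:cond} forces $\Delta\ge\sqrt{C_0\log n}/\theta$, which
excludes bounded degrees. The program uses the value of $p$. The added Gaussian
noise is needed for our proof, and we do not know whether the program needs it.

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2014)]{abbs} E.~Abbe, A.~S. Bandeira, A.~Bracher, and
A.~Singer. Decoding binary node labels from censored edge measurements: phase
transition and efficient recovery. arXiv:1404.4749, 2014.
\bibitem[Abbe et~al.(2018)]{grids} E.~Abbe, L.~Massouli\'e, A.~Montanari,
A.~Sly, and N.~Srivastava. Group synchronization on grids. \emph{Mathematical
Statistics and Learning}, 2018.
\bibitem[Asadpour et~al.(2010)]{asadpour} A.~Asadpour, M.~Goemans, A.~M\k{a}dry,
S.~Oveis~Gharan, and A.~Saberi. An $O(\log n/\log\log n)$-approximation
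algorithm for the asymmetric traveling salesman problem. \emph{SODA}, 2010.
\bibitem[Bandeira and van Handel(2016)]{bvh} A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent
entries. \emph{Annals of Probability}, 2016.
\bibitem[Bandeira et~al.(2017)]{bbs} A.~S. Bandeira, N.~Boumal, and A.~Singer.
Tightness of the maximum likelihood semidefinite relaxation for angular
synchronization. \emph{Mathematical Programming}, 2017.
\bibitem[Bandeira et~al.(2024)]{bcsv} A.~S. Bandeira, G.~Cipolloni,
D.~Schr\"oder, and R.~van Handel. Matrix concentration inequalities and free
probability II. Preprint, 2024.
\bibitem[Bello and Honorio(2019)]{bello} K.~Bello and J.~Honorio. Exact
inference in structured prediction. \emph{NeurIPS}, 2019.
\bibitem[Caffarelli(2000)]{caffarelli} L.~Caffarelli. Monotonicity properties of
optimal transportation and the FKG and related inequalities.
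\emph{Communications in Mathematical Physics}, 2000.
\bibitem[Chen et~al.(2016a)]{locality} Y.~Chen, G.~Kamath, C.~Suh, and D.~Tse.
Community recovery in graphs with locality. \emph{ICML}, 2016.
\bibitem[Chen et~al.(2016b)]{csg} Y.~Chen, C.~Suh, and A.~Goldsmith. Information
recovery from pairwise measurements. \emph{IEEE Transactions on Information
Theory}, 2016.
\bibitem[Fei and Chen(2019)]{fei} Y.~Fei and Y.~Chen. Achieving the Bayes error
rate in synchronization and block models by SDP, robustly. arXiv:1904.09635,
2019.
\bibitem[Foster et~al.(2018)]{foster} D.~Foster, D.~Reichman, and K.~Sridharan.
Inference in sparse graphs with pairwise measurements and side information.
\emph{AISTATS}, 2018.
\bibitem[Globerson et~al.(2015)]{globerson} A.~Globerson, T.~Roughgarden,
D.~Sontag, and C.~Yildirim. How hard is inference for structured prediction?
\emph{ICML}, 2015.
\bibitem[Gu\'edon and Vershynin(2016)]{gv} O.~Gu\'edon and R.~Vershynin.
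Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 2016.
\bibitem[Ke and Honorio(2023)]{ke} C.~Ke and J.~Honorio. Partial inference in
structured prediction. arXiv:2306.03949, 2023.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry
of Banach spaces. \emph{Lecture Notes in Mathematics} 1206, 1986.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration
inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem[von Luxburg et~al.(2010)]{luxburg} U.~von Luxburg, A.~Radl, and
M.~Hein. Getting lost in space: large sample analysis of the resistance
distance. \emph{NeurIPS}, 2010.
\bibitem[Zheng and Honorio(2026)]{zheng} V.~Zheng and J.~Honorio. Provable
guarantees for spectral structured prediction. arXiv:2609.18527, 2026.
\bibitem[Zhong and Boumal(2018)]{zhong} Y.~Zhong and N.~Boumal. Near-optimal
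bounds for phase synchronization. \emph{SIAM Journal on Optimization}, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We adapt the maximum-entropy fitting of spanning tree marginals of
\citet{asadpour}. Here the target marginals move with the weights.

Put $\delta=\sqrt\kappa/24\ge16$, $\gamma=8/\delta^2$ and
$a_i=\gamma\Delta_i/8$. Since $\Delta\ge24\delta$, we have
$a_i\ge3\gamma\delta$. Let $\mathcal T(\omega)$ be the sum, over spanning trees,
of the product of their edge weights. By Kirchhoff's theorem,
$\partial\log\mathcal T/\partial\log\omega_e=\ell_e$. For a stochastic matrix
$Q$ supported on the edges, define
\[
\Phi(\omega,Q)=\log\mathcal T(\omega)+\sum_ia_i\log d_i
-\gamma\sum_e\log\omega_e+\sum_{(i,j)}Q_{ij}\log\frac{Q_{ij}}{\omega_{ij}} .
\]
For fixed $\omega$ it is minimized by $Q=P$. Its derivative in
$\log\omega_{ij}$ is
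\[
\Phi'_{ij}=\ell_{ij}+a_iP_{ij}+a_jP_{ji}-Q_{ij}-Q_{ji}-\gamma ,
\]
and its second derivative in this variable is at most $1+a_i+a_j\le n$.

\emph{The algorithm.} Start with unit weights and $Q=P$. While some edge has
$\Phi'_e>\gamma$, multiply $\omega_e$ by $1-\gamma/(2n)$. Each such step lowers
$\Phi$ by at least $\gamma^2/(4n)$. When no such edge remains, reset $Q=P$. Stop
if there is still no such edge, and otherwise continue.

\emph{The output.} At termination $Q=P$, so
$\ell_{ij}+a_iP_{ij}+a_jP_{ji}\le P_{ij}+P_{ji}+2\gamma$. The invariant below
gives $2P_{ij}P_{ji}\le\gamma$. Therefore
$\varrho_{ij}+a_iP_{ij}+a_jP_{ji}\le3\gamma$. As $\varrho_{ij}\ge0$, we get
$P_{ij}\le24/\Delta_i$ and $\varrho_{ij}\le3\gamma=24^3/\kappa$.

\emph{The invariant.} We always have $Q_{ij}+Q_{ji}\le1/\delta$. This holds
initially. If it holds just before a reset, then
\[
\ell_{ij}+a_iP_{ij}+a_jP_{ji}\le1/\delta+2\gamma\le2/\delta .
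\]
The effective resistance between $i$ and $j$ is at least $1/d_i$. So
$P_{ij}\le\ell_{ij}\le2/\delta$, and likewise for $P_{ji}$. By
\eqref{eq:excess}, $\ell_{ij}\ge P_{ij}+P_{ji}-\gamma$. Hence
$(1+3\gamma\delta)(P_{ij}+P_{ji})\le1/\delta+3\gamma$, which is the invariant
after the reset.

\emph{Termination.} Initially $\Phi\le2n^2\log n$. It suffices to show that
$\Phi\ge-n\log n$ throughout. Put $t_e=-\log\omega_e\ge0$. Since
$\log d_i\ge-\Delta_i^{-1}\sum_{j\sim i}t_{ij}$,
\[
\Phi\ge\sum_eb_et_e-\min_{\text{spanning trees }F}\ \sum_{e\in F}t_e-n\log n,
\qquad b_{ij}=Q_{ij}+Q_{ji}+\tfrac34\gamma .
\]
Let $k(\tau)$ be the number of components formed by the edges with
$t_e\le\tau$. The minimum above equals $\int_0^\infty(k(\tau)-1)\,d\tau$. Also
$\sum_eb_et_e=\int_0^\infty\sum_{t_e>\tau}b_e\,d\tau$. The last integrand is at
least the sum, over the components $U$, of
\[
\sum_{i\in U,\,j\notin U}Q_{ij}+\tfrac38\gamma|\partial U| .
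\]
All components but at most one have $|U|\le n/2$. We check that each of these
contributes at least $1$. If $|U|\le\delta$, the invariant makes the first term
at least $|U|(1-(|U|-1)/\delta)\ge1$. If $\delta<|U|<\Delta/2$, then
$|\partial U|\ge|U|\Delta/2\ge\delta^2$, because the graph is simple. If
$|U|\ge\Delta/2$, then $|\partial U|\ge\kappa\ge\delta^2$. In the last two cases
the second term is at least $3$.

So $\Phi\ge-n\log n$, and the algorithm makes $O(n^3\gamma^{-2}\log n)$ steps.
This is polynomial, since $\gamma\ge n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Part (a) is the Maurey--Pisier inequality \citep[Theorem 2.2]{pisier} for the
convex function $\|\cdot\|^r$. For (b), write $G'$ as $G$ plus an independent
centered Gaussian and use Jensen's inequality. Part (c) follows by integrating
the tail bound for matrix Gaussian series \citep[Chapter 4]{tropp}. Part (d) is
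\citet[Theorem 3.1]{bvh} combined with Gaussian concentration. Part (f) consists
of the Gaussian Poincar\'e and concentration inequalities, together with the
classical identity
\[
\Cov(F_1,F_2)=\int_0^1\E\big\langle\nabla F_1(x),
\nabla F_2(tx+\sqrt{1-t^2}\,x')\big\rangle\,dt .
\]

For (e), let $t=1/(8\max_k\E\|G_k\|_F^2)$. Then
$\E e^{2t\|G_k\|_F^2}\le\sqrt2$, and
$\E\|G_k^\top y\|^4\le3(\E\|G_k^\top y\|^2)^2$ for every $y$. We also have
$e^{tG_kG_k^\top}\preceq\Id+te^{t\|G_k\|_F^2}G_kG_k^\top$. By Cauchy--Schwarz,
$\E e^{tG_kG_k^\top}\preceq\Id+3t\,\E G_kG_k^\top$. Subadditivity of matrix
cumulant generating functions \citep[Lemma 3.5.1]{tropp} gives
\[
\E\tr\exp\Big(t\sum_kG_kG_k^\top\Big)\le
n\exp\Big(3t\Big\|\sum_k\E G_kG_k^\top\Big\|\Big).
\]
Integrating the resulting tail bound proves (e).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We keep the notation of the proof of Theorem~\ref{thm:main}, now with
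$\eps=C_\alpha^{-1/2}$. On $\Omega$ we have $\sum_im_i\ge0.8n$, and $w$ is
independent of $m$ and $\Omega$. Let $\Omega'=\Omega\cap\{w^\top m>0\}$.
Hoeffding's inequality gives the stated bound on its probability.

\emph{Upper bound.} We use a leave-one-out argument, as in \citet{zhong}. Fix
$i$, and let $\xi'$ be $\xi$ with the entries on edges at $i$ set to zero. Let
$u',m'$ be the corresponding vectors from Step 2. They are independent of the
noise on the edges at $i$. The matrix $W(\xi')$ is $W$ with row and column $i$
set to zero, so its norm is no larger. On $\Omega$, neither input is moved by
the projection, and \eqref{eq:stab} gives
\[
\|u-u'\|_\Delta\le4\sqrt{\Delta_i}\,\big(\eta+|(Wm')_i|\big).
\]
We exclude three events.
\begin{itemize}
\item Given $m'$, the variable $(Wm')_i$ is centered and
$C/(\theta\sqrt{\Delta_i})$-Lipschitz. So $|(Wm')_i|\le\eps^{-1/2}$, except with
probability $2e^{-c\theta^2\Delta_i/\eps}$. In that case, on $\Omega$,
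\[
\sum_{j\sim i}|u_j-u_j'|\le\sqrt{\Delta_i/\Delta}\,\|u-u'\|_\Delta
\le C\sqrt\eps\,\theta\Delta_i .
\]
\item The sum $\sum_{j\sim i}u_j$ has mean at most $C\eps^2\Delta_i$ and is
$C\eps\sqrt{\Delta_i}$-Lipschitz. So it is at most $\sqrt\eps\Delta_i$, except
with probability $e^{-c\Delta_i/\eps}$. With the previous bound, this gives
$\sum_{j\sim i}u_j'\le C\sqrt\eps\Delta_i$.
\item Condition only on $u'\in[0,2]^n$, and suppose that it obeys this last
inequality. By Hoeffding's inequality,
$\sum_{j\sim i}(z_{ij}-\theta)u_j'\le\eps^{1/8}\theta\Delta_i$, except with
probability $\exp(-c\eps^{-1/4}\theta^2\Delta_i)$.
\end{itemize}
On $\Omega$ and outside these events,
$\sum_{j\sim i}z_{ij}u_j\le C\eps^{1/8}\theta\Delta_i$. A wrong vote then
requires $\sum_{j\sim i}z_{ij}\le C\eps^{1/8}\theta\Delta_i$. Since
$\E e^{-\beta z_{ij}}=e^{-I}$,
\[
\Prob{\Omega'\text{ holds and }\hat y_i\ne y^*_i}\le
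e^{-I\Delta_i+C\eps^{1/8}\beta\theta\Delta_i}
+4e^{-c\eps^{-1/4}\theta^2\Delta_i}.
\]
For $p\ge\alpha$ we have $\theta^2/2\le I\le\beta\theta\le\theta^2/\alpha$. Also
$\theta^2\Delta_i\ge\eps^{-2}$. So the right side is at most
$e^{-(1-\alpha)I\Delta_i}$ once $\eps$ is small in terms of $\alpha$. The bound
for $k$ labels follows from Markov's inequality.

\emph{Lower bound.} Suppose a sign is observed $t$ times, each time flipped with
probability $p$. The two laws of the data $o\in\{\pm1\}^t$ are
$\pi_\pm(o)=2^{-t}e^{-It}\exp(\pm\beta\sum_jo_j)$. By Jensen's inequality,
\begin{equation}\label{eq:overlap}
\sum_o\min\{\pi_+(o),\pi_-(o)\}\ge e^{-It-\beta\sqrt t}.
\end{equation}
Reveal all labels except $y_i^*$, and take $t=\Delta_i$. The two laws of $w_i$
have overlap $2q$. The Bayes error is half the overlap of the joint laws, so it
is at least $q\,e^{-I\Delta_i-\beta\sqrt{\Delta_i}}$. Finally,
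$\beta\sqrt{\Delta_i}\le\alpha I\Delta_i$ when $C_\alpha$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transitive}]
Leverages sum to $n-1$, and here they are all equal. So $\ell_{ij}<2/\Delta$ and
$\varrho_{ij}\le2/\Delta^2$. On complete graphs and hypercubes
$\log n\le\Delta$, so the first condition in \eqref{eq:cond} implies the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cheeger}]
Since $\phi_\Gcal\le\Delta$, the graph is $(\phi_\Gcal\Delta/2)$-cohesive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Here $\Delta=b$. Let $b/2\le|U|\le n/2$ and $f_t=|U\cap\Vcal_t|/b$. Then
\[
|\partial U|=b^2\sum_{t<L}\big(f_t(1-f_{t+1})+f_{t+1}(1-f_t)\big).
\]
If some $f_t\ge\frac12$, then two consecutive values lie weakly on opposite
sides of $\frac12$, and their term is at least $\frac12$. Otherwise each term is
at least $(f_t+f_{t+1})/2$, and the sum is at least $\frac14$. This proves
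cohesion.

(i) Reveal the relative labels inside each block. The relative signs of
consecutive blocks remain independent and uniform, and each is observed $b^2$
times. By \eqref{eq:overlap}, we may generate these observations so that, with
probability at least $L^{-1/2-o(1)}$, they come from a law that does not depend
on the sign. This happens independently for different links. Reveal these links
too. With high probability they cut the chain into segments of $o(n)$ nodes
each. Given all the revealed data, the signs of the segments are independent and
uniform. Hence $\E(\hat y^\top y^*)^2=o(n^2)$.

(ii) Take $C_1=32C_0$ and $p=1/(20C_1)$. Then \eqref{eq:cond} holds for large
$L$, and $|S|=n-o(n)$ with high probability because $b\to\infty$.

Assume $y^*=\one$. Call $t\equiv3\pmod5$ a \emph{kink} if the only flipped edges
among $\Vcal_{t-2},\dots,\Vcal_{t+2}$ are the $b$ edges from the first node of
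$\Vcal_t$ to $\Vcal_{t-1}$. These events are independent. Each has probability
at least $p^b(1-p)^{4b^2}\ge L^{-1/2}$. By Chernoff's bound and a union bound,
with high probability every run of $L^{3/4}$ blocks contains at least $L^{1/5}$
kinks.

Write an optimal solution of \eqref{eq:usual} as the Gram matrix of unit vectors
in $\R^n$. Let $\sigma_t$ be the sum of the vectors in $\Vcal_t$. At a kink $t$,
the two outer layers of edges contribute at most $b\|\sigma_{t-2}\|$ and
$b\|\sigma_{t+2}\|$ to $\frac12\langle A,Y\rangle$. The edges at $\Vcal_t$
contribute at most
\[
(b-1)\|\sigma_{t+1}+\sigma_{t-1}\|+\|\sigma_{t+1}-\sigma_{t-1}\|
\le2b\sqrt{(b-1)^2+1},
\]
by Cauchy--Schwarz and the parallelogram law. All three bounds can be attained
together. To do so, rotate the blocks from $t+2$ onward by a common orthogonal
map, and choose blocks $t-1,t,t+1$ anew. This changes no other term, so an
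optimal solution attains all three bounds. Equality forces the vectors in
$\Vcal_{t-1}$ to coincide, and likewise those in $\Vcal_{t+1}$. It also forces
these two common vectors to have inner product
\[
1-\frac2{(b-1)^2+1}\in\big[0,\,1-2b^{-2}\big].
\]
In particular, no optimal solution has rank one.

List the blocks $t\pm1$ for all kinks $t$ in order, and let $a_1,a_2,\dots$ be
their common vectors. Independently for each $l$, let $O_l$ be $\Id$ or
$2a_la_l^\top-\Id$ with equal probability. Apply $O_1\cdots O_l$ to every vector
that lies strictly after exactly $l$ listed blocks. Since $O_la_l=a_l$, all
inner products along edges are preserved. So the expected Gram matrix $Y$ is
also optimal.

Because $\E O_l=a_la_l^\top$, each entry $Y_{ij}$ is a product of inner products
of unit vectors. Each kink between $i$ and $j$ contributes a factor in
$[0,1-2b^{-2}]$. Hence $|Y_{ij}|\le(1-2b^{-2})^{L^{1/5}}\to0$ whenever $i$ and
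$j$ are more than $2L^{3/4}$ blocks apart. This gives $\|Y\|_F=o(n)$.
\end{proof}

\end{document}
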